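# Blind Separation of Constant Modulus Sources: The Diversity Order at a Fixed Number of Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leshem and van der Veen bounded the outage probability of the least squares constant modulus algorithm (LS-CMA), that is, the probability that its $N$-sample cost has no local minimum near the separating beamformer. The leading term of their bound is inversely proportional to the signal-to-noise ratio (SNR). We ask how much faster the outage can decay when $N$ is fixed and the SNR grows. The model is a square mixture of $K$ constant modulus sources with independent uniform phases, observed in Gaussian noise at $N\ge 2K-1$ instants. General receivers are judged at a small fixed accuracy, in the worst case over a compact set of invertible mixing matrices with nonempty interior. For $K\ge3$, we prove that the best blind receiver with $K$ outputs has outage probability $\mathrm{SNR}^{-d+o(1)}$, where $d=\min\{(N-1)/4,\,(N-2K+1)/2\}$. For $K\ge2$, the nearest local minimum of the LS-CMA cost has the exponent $(N-1)/4$ if and only if $N\ge4K-5$. No blind receiver with a fixed number of outputs exceeds this exponent, and none attains it when $N<4K-5$.**

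***Index Terms*—Blind source separation, constant modulus algorithm, diversity order, finite sample analysis, outage probability.**

## I. Introduction

The constant modulus (CM) criterion of Godard [2] and of Treichler and Agee [3] is a standard way to separate communication signals without training. Its expected cost is well understood: under suitable conditions the local minima lie near the Wiener receivers and have almost the same mean-squared error [4], [5].

A receiver, however, sees only $N$ samples. Leshem and van der Veen [1] asked for the probability $\varepsilon$ that the sample cost has no local minimum near a given minimum of the expected cost. For LS-CMA with $K$ sources, mixing matrix $\mathbf A$ and tolerated squared error $L_{\max}$, the leading term of their analysis gives the design rule

$$N=\frac{20K\,\mathrm{cond}(\mathbf A)^6}{\mathrm{SNR}\;L_{\max}\,\varepsilon}.\tag{1}$$

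They noted that their bounds are not tight, and left the true dependence on $\varepsilon$ open.

We study this question when the block length is fixed, so that reliability must be bought with power. Following [13], we say that an outage probability $\mathrm{SNR}^{-d+o(1)}$ has *diversity order* $d$. There is no fading here, and only the sources and the noise are random. Rule (1) corresponds to $d=1$. What is the true order for LS-CMA, and could another blind method do better?

Earlier work does not appear to determine it. Without noise, a count of equations suggests that $2K$ samples identify the sources [6], and almost sure identifiability from finitely many samples was proved in [7]. Local identifiability and Cramér–Rao bounds are treated in [8], [9]. These results do not measure how often a block is *nearly* unidentifiable. General results on nonconvex empirical risks [10], [11] and minimax rates for independent component analysis [12] obtain small failure probabilities by increasing $N$.

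This paper makes three contributions for sources with uniform phases:

- For $K\ge3$ and every $N\ge2K-1$, we find the optimal diversity order of blind receivers with $K$ outputs.
- For $N\ge4K-4$, we show that the LS-CMA outage of [1] is of exact order $(\mathrm{SNR}\,L_{\max})^{-(N-1)/4}$ when $L_{\max}$ is small and $\mathrm{SNR}\,L_{\max}$ is large.
- We show that $4K-5$ samples are necessary and sufficient for the order $(N-1)/4$ at a small fixed accuracy, if the receiver may output a list of candidates of any fixed length.

Our constants depend on $K$, $N$ and the mixing matrices, and we make no claim about computational cost.

Several tools are borrowed. As in [1], we locate a local minimum by comparing a neighborhood's boundary with its center. Sorting vectors by their small-ball probability and covering each class separately is familiar from random matrix theory [14]. Our lower bounds use indistinguishable hypotheses and averaging over a group, which are classical in statistics [16].

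Section II sets up the model. Section III states and proves the two theorems. Section IV relates them to the design rule (1), and Section V concludes.

## II. Data Model and Problem Formulation

### A. The Cost Function

We observe $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$, where $\mathbf x_n=\mathbf A\mathbf s_n+\mathbf n_n\in\mathbb C^K$. We assume the following throughout.

A1) $K\ge2$ and $N\ge2K-1$.

A2) All entries of all $\mathbf s_n$ are independent and uniform on the unit circle $\mathbb T$.

A3) The $\mathbf n_n$ are i.i.d. $\mathcal{CN}(0,\sigma^2\mathbf I)$ and independent of the sources, with $0<\sigma\le1$.

A4) $\mathbf A$ belongs to a compact set $\mathcal A$ of invertible $K\times K$ matrices, and $\mathcal A$ has nonempty interior.

The set $\mathcal A$ may be an arbitrarily small ball around a given matrix. The SNR is proportional to $\sigma^{-2}$.

The *response* of a beamformer $\mathbf w$ is $\mathbf g^T=\mathbf w^H\mathbf A$. Put $\boldsymbol\xi_n=\mathbf A^{-1}\mathbf x_n=\mathbf s_n+\sigma\mathbf z_n$ and $\boldsymbol\Xi=[\boldsymbol\xi_1,\dots,\boldsymbol\xi_N]$. The LS-CMA cost studied in [1] is

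$$J^N=\frac1N\sum_{n=1}^N\big(|\mathbf w^H\mathbf x_n|^2-1\big)^2=\frac1N\sum_{n=1}^N\big(|\mathbf g^T\boldsymbol\xi_n|^2-1\big)^2.\tag{2}$$

We regard it as a function of $\mathbf w$ or of $\mathbf g$, as convenient.

### B. Problem Formulation

Let $0<r\le1/4$. A beamformer *captures* source $j$ if

$$D_j(\mathbf g):=\min_{\phi}\|\mathbf g-e^{i\phi}\mathbf e_j\|\le r.$$

A *blind receiver with $M$ outputs* is any measurable map from $\mathbf X$ to $M$ beamformers. It may use $\sigma$, $r$ and $\mathcal A$. We consider three outage probabilities:

$$\begin{aligned}
P_{\rm loc}(\mathbf A)&=P(\text{no local minimum of }J^N\text{ captures source 1}),\\
P_{\rm list}(M)&=\inf\ \sup_{\mathbf A\in\mathcal A}P(\text{none of the }M\text{ outputs captures source 1}),\\
P_{\rm sep}&=\inf\ \sup_{\mathbf A\in\mathcal A}P(\text{some source is captured by none of the }K\text{ outputs}).
\end{aligned}$$

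The infima are over blind receivers with $M$ and $K$ outputs, respectively. The first probability is that of [1], up to a change of center handled in Section IV.

The letters $c,C$ and the symbol $O(\cdot)$ refer to positive constants that may change from line to line. They may depend on $K,N,\mathcal A,M$. They never depend on $\sigma$, and they depend on $r$ only where stated. Lebesgue measure is denoted by $\mathrm{vol}$.

## III. The Diversity Order

### A. Main Results

*Theorem 3.1:* Assume A1)–A4) and $K\ge3$, and let

$$d=\min\Big\{\frac{N-1}4,\ \frac{N-2K+1}2\Big\}.$$

There is $r_0>0$ such that, for each fixed $r\le r_0$ and all sufficiently small $\sigma$,

$$c\,\sigma^{2d}\le P_{\rm sep}\le C\,\sigma^{2d}\log^{N+1}(1/\sigma).\tag{3}$$

Here $c$ and $C$ may depend on $r$. The logarithm can be omitted when $N\ge4K-2$.

*Theorem 3.2:* Assume A1)–A4), and put $\tau=\sigma/r$ and $m=N-2K+2$. There is $\tau_0>0$ such that the following holds for all $\mathbf A\in\mathcal A$, $r\le1/4$ and $\tau\le\tau_0$. If $N\ge4K-4$, then

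$$c\,\tau^{(N-1)/2}\le P_{\rm loc}(\mathbf A)\le C\,\tau^{(N-1)/2}.\tag{4}$$

If $N\le4K-5$, then

$$c\,\tau^{m}\min\{1,\sigma/r^2\}^{(4K-5-N)/3}\le P_{\rm loc}(\mathbf A)\le C\,\tau^{m}\log^{N+1}(1/\tau).\tag{5}$$

For every $M$, the lower bounds in (4) and (5) also hold for $P_{\rm list}(M)$, provided that $r\le r_0(M)$ and $\tau\le\tau_0(M)$.

At $N=4K-5$ we have $m=(N-1)/2$. For fixed $r$, the order of $P_{\rm loc}$ is therefore $(N-1)/4$ whenever $N\ge4K-5$. For $N<4K-5$, the lower bound in (5) limits the order to

$$\frac{2N-2K+1}6<\frac{N-1}4 .\tag{6}$$

The source of the exponent $(N-1)/4$ is easy to describe. With probability about $\delta^{N-1}$, the phase difference of two sources stays within $\delta$ of some constant for the whole block. Once that constant is removed, every combination $(1-t)s_1+ts_2$ with bounded real $t$ has modulus $1+O(\delta^2)$. Thus $\delta\approx\sqrt\sigma$ already hides a continuum of false sources in the noise.

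The proofs have two parts. We first bound the probability that any false response has nearly constant modulus. We then construct sets of data on which every receiver must sometimes fail.

### B. Proof of the Upper Bounds

For $\mathbf s\in\mathbb T^K$ let $\psi(\mathbf g,\mathbf s)=|\mathbf g^T\mathbf s|-1$. Fix $R\ge2$ such that $\|\mathbf A_1^{-1}\mathbf A_2\|\le R$ for all $\mathbf A_1,\mathbf A_2\in\mathcal A$. For $\rho>0$, let $\mathcal G(\rho)$ be the set of $\mathbf g$ with

$$g_1=a\in[\tfrac1{2K},R],\qquad |g_2|=\rho\le a,\qquad |g_j|\le\rho\ \ (j\ge3),\qquad|a-1|\le K\rho .$$

For such $\mathbf g$, set $b=\rho$ if $a\le1$ and $b=-\rho$ otherwise. Write

$$g_1=1-b+\nu,\qquad g_2=be^{i\phi},\qquad\eta=\sum_{j\ge3}|g_j|,\qquad\lambda=|\nu|+\eta .$$

Then $|\nu|=\big|\rho-|a-1|\big|$ and $\lambda\le2K\rho$. The number $\lambda$ measures the distance to the two-source combinations described above.

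*Lemma 3.3:* For $\mathbf g\in\mathcal G(\rho)$, $t>0$ and $\mathbf s$ uniform on $\mathbb T^K$,

$$P\big(|\psi(\mathbf g,\mathbf s)|\le t\big)\le\frac{Ct\,\log(2+\lambda/t)}{\sqrt{\rho(\lambda+t)}}.$$

The proof is in Appendix I. We next make the estimate uniform in $\mathbf g$. Let $\mathcal G_0=\mathcal G(\rho)$ and $\mathcal G_1=\bigcup_{\rho\le\rho'\le2\rho}\mathcal G(\rho')$. For $\kappa\in\{0,1\}$ and $x>0$, define

$$\Phi_\kappa(x)=\begin{cases}x^{(N-1)/2},&N>4K-5+2\kappa,\\ x^{m-\kappa}\log^{N+1}(e+1/x),&N\le4K-5+2\kappa.\end{cases}$$

*Lemma 3.4:* For $0<\rho\le R$ and $t>0$,

$$P\Big(\exists\,\mathbf g\in\mathcal G_\kappa:\ \max_n|\psi(\mathbf g,\mathbf s_n)|\le t\Big)\le C\,\Phi_\kappa(t/\rho).$$

*Proof:* The claim is trivial for $t>\rho$, so let $t\le\rho$. Put $\lambda_k=2^kt$, and split $\mathcal G_\kappa$ into the shells $\lambda_k\le\lambda+t<2\lambda_k$. Only indices with $1\le2^k\le C\rho/t$ occur.

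In shell $k$, treat the two signs of $b$ separately. Partition the parameters into boxes with the following side lengths:

$$t\ \text{ for }\nu,g_3,\dots,g_K;\qquad \frac t{\sqrt{\rho\lambda_k}}\ \text{ for }\phi;\qquad\rho2^{-k}\ \text{ for }b.$$

When $\kappa=0$, $|b|$ is fixed. The number of boxes that meet the shell is thus at most

$$C\,2^{k(2K-3+\kappa)}\sqrt{\rho\lambda_k}/t.\tag{7}$$

We claim that any two points $\mathbf g,\mathbf g'$ of the shell in the same box satisfy

$$|\psi(\mathbf g',\mathbf s)|\le C\big(t+|\psi(\mathbf g,\mathbf s)|\big)\quad\text{for all }\mathbf s\in\mathbb T^K.\tag{8}$$

Let $\theta=\phi+\arg(s_2/s_1)$, $q=|e^{i\theta}-1|$ and $h=\nu+\sum_{j\ge3}g_js_j/s_1$. Then $|h|\le2\lambda_k$, and $f=|\mathbf g^T\mathbf s|^2-1$ is given by

$$f=-b(1-b)q^2+2\,\mathrm{Re}\big[\bar h\,(1+b(e^{i\theta}-1))\big]+|h|^2.\tag{9}$$

We have $|\psi|\le|f|\le C|\psi|$. Moreover,

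$$\rho q^2\le C(\lambda_k+|f|).\tag{10}$$

If $|1-b|\ge1/(4K)$, this follows from (9). Otherwise $|\nu|\ge1/(4K)$, and (10) is trivial.

Now move from $\mathbf g$ to $\mathbf g'$. The last two terms of (9) change by at most

$$C\big(t+\lambda_k|\Delta b|+\lambda_k\rho|\Delta\phi|\big)\le Ct.$$

By (10) and $t\le\lambda_k$, the first term changes by at most

$$C\big(|\Delta b|q^2+\rho q|\Delta\phi|+\rho|\Delta\phi|^2\big)\le C\Big(t+|f|+t\sqrt{1+|f|/\lambda_k}\Big)\le C(t+|f|).$$

This proves (8).

Choose one point of the shell in each box. By (8), Lemma 3.3 and the independence of the samples, a given box contains a solution with probability at most $\big(Ct(1+k)/\sqrt{\rho\lambda_k}\big)^N$. Multiplying by (7) and summing over the shells gives

$$C\,(t/\rho)^{(N-1)/2}\sum_{1\le2^k\le C\rho/t}(1+k)^N\,2^{-k(N-4K+5-2\kappa)/2}.$$

If $N>4K-5+2\kappa$, the sum is bounded. Otherwise it is at most $C(\rho/t)^{(4K-5+2\kappa-N)/2}\log^{N+1}(e+\rho/t)$. Both cases give the lemma. □

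We now include the noise. Let $Z=1+\max_n\|\mathbf z_n\|$, so that $J^N(\mathbf e_j)\le\sigma^2Z^4$ for every $j$. If $\|\mathbf g\|\le R$ and $J^N(\mathbf g)\le K\sigma^2Z^4$, then

$$\max_n|\psi(\mathbf g,\mathbf s_n)|\le T:=(\sqrt{NK}+R)\,\sigma Z^2.\tag{11}$$

The variable $Z$ is independent of the sources, and each of its moments is bounded uniformly on $\mathcal A$. Also $\Phi_\kappa(Lx)\le L^N\Phi_\kappa(x)$ for $L\ge1$. We may therefore apply Lemma 3.4 conditionally on the noise with $t=T$, and then use

$$E\,\Phi_\kappa(T/\rho)\le C\,\Phi_\kappa(\sigma/\rho).\tag{12}$$

*Upper bounds in Theorem 3.2:* Let $\rho=r/(2K)$, and consider the compact set

$$\mathcal B=\{\mathbf g:\ g_1\in[1-K\rho,1+K\rho],\ |g_j|\le\rho\text{ for }j\ge2\}\subset\mathbb R\times\mathbb C^{K-1}.$$

All its points capture source 1. If $J^N$ attains its minimum over $\mathcal B$ at an interior point, then by phase invariance that point is a local minimum on $\mathbb C^K$.

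An outage therefore requires a boundary point with $J^N(\mathbf g)\le J^N(\mathbf e_1)$, and this point satisfies (11). If $|g_1-1|=K\rho$, then $|\psi|\ge\rho$ and hence $T\ge\rho$. Every other boundary point lies in $\mathcal G(\rho)$ after a permutation of the sources. Since $\Phi_0\ge1$ on $[1,\infty)$, the conditional outage probability is at most $C\Phi_0(T/\rho)$. Now apply (12). □

*Upper bound in Theorem 3.1:* Let the receiver choose, measurably, a matrix $\hat{\mathbf A}\in\mathcal A$ that minimizes $\sum_kJ^N(\mathbf w_k)$, where the $\mathbf w_k^H$ are the rows of $\hat{\mathbf A}^{-1}$. The true matrix is a competitor, so all $K$ responses satisfy (11).

The smallest singular value of $\hat{\mathbf A}^{-1}\mathbf A$ is at least $1/R$. For $r<1/(2R)$, no two outputs can therefore capture the same source. In an outage, some response $\mathbf g$ thus captures no source at all.

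Permute the entries of $\mathbf g$ into decreasing order of modulus, and rotate it so that $g_1>0$. Put $\rho=r/(2K)$ and suppose that $T\le\rho$. By (11), $g_1\ge1/(2K)$ and $|g_1-1|\le(K-1)|g_2|+\rho$. If $|g_2|<\rho$, then $\mathbf g\in\mathcal B$, which is a contradiction. Hence $\mathbf g\in\mathcal G(\rho')$ for some $\rho'\in[\rho,R]$.

Cover this range by finitely many dyadic intervals. Lemma 3.4 and (12) give $P_{\rm sep}\le C\Phi_1(\sigma)$, with $C$ depending on $r$. □

### C. Proof of the Lower Bounds

The set of all local minima of $J^N$ can be treated as a list of bounded length. The next lemma is proved in Appendix II.

*Lemma 3.5:* For almost every $\boldsymbol\Xi$, the cost (2) has at most $M_K=3\cdot5^{2K-1}$ nonzero stationary points up to phase.

The same data can be written as $\mathbf A\boldsymbol\Xi$ or as $(\mathbf A\mathbf G^{-1})(\mathbf G\boldsymbol\Xi)$. A response $\mathbf v^T$ under the first description becomes $\mathbf v^T\mathbf G^{-1}$ under the second. We look for data that have several plausible descriptions.

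Let $\mathcal T$ be the set of $K\times N$ matrices all of whose entries have modulus within $C_1\sigma$ of 1, where $C_1$ is a constant. Fix one of the two notions of outage: missing source 1, or missing some source. We shall construct finitely many measurable *cells* $\Omega_\alpha\subset\mathbb C^{K\times N}$ and matrices $\mathbf G_{\alpha,0},\dots,\mathbf G_{\alpha,L}$, with $L\le M$, that have the following properties.

B1) $\mathbf G_{\alpha,l}\Omega_\alpha\subset\mathcal T$ and $|\det\mathbf G_{\alpha,l}|\ge1/2$.

B2) For each $l$, no point belongs to more than $C_1$ of the sets $\mathbf G_{\alpha,l}\Omega_\alpha$.

B3) For each $\alpha$ and each list of at most $M$ vectors $\mathbf v$, there is an $l$ for which the list of responses $\mathbf v^T\mathbf G_{\alpha,l}^{-1}$ is in outage.

*Lemma 3.6:* Assume B1)–B3), and let $V=\sigma^{-KN}\sum_\alpha\mathrm{vol}(\Omega_\alpha)$.

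(a) There is $c_{\mathcal A}>0$ such that, if all $\|\mathbf G_{\alpha,l}-\mathbf I\|\le c_{\mathcal A}$, then every receiver with $M$ outputs has worst-case outage probability at least $cV$.

(b) If outage means missing source 1 and $M=M_K$, then $P_{\rm loc}(\mathbf A)\ge cV$ for every $\mathbf A\in\mathcal A$.

*Proof:* On $\mathcal T$, the density of $\boldsymbol\Xi$ is at least $c\sigma^{-KN}$, uniformly on $\mathcal A$. Indeed, the source matrix lies within $C\sigma$ of a given point of $\mathcal T$ with probability at least $c\sigma^{KN}$. At that distance the noise density is at least $c\sigma^{-2KN}$.

Suppose that a function $o\ge0$ satisfies

$$\sum_lo(\mathbf G_{\alpha,l}\boldsymbol\Xi)\ge c\quad\text{for every }\alpha\text{ and almost every }\boldsymbol\Xi.\tag{13}$$

Then B1), B2) and a linear change of variables give

$$\int_{\mathcal T}o\ \ge\ c\sum_{\alpha,l}\int_{\mathbf G_{\alpha,l}\Omega_\alpha}o\ \ge\ c\sum_\alpha\int_{\Omega_\alpha}\sum_lo(\mathbf G_{\alpha,l}\boldsymbol\Xi)\,d\boldsymbol\Xi\ \ge\ c\,\sigma^{KN}V.\tag{14}$$

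For (b), let $o$ be the indicator of outage. The local minima for the data $\mathbf G\boldsymbol\Xi$ are the vectors $\mathbf v^T\mathbf G^{-1}$, where $\mathbf v$ runs over the local minima for $\boldsymbol\Xi$. Lemma 3.5 and B3) give (13). The density bound and (14) prove (b).

For (a), let $\mu$ be a right Haar measure on the invertible matrices. Let $o(\boldsymbol\Xi)$ be the $\mu$-measure of those $\mathbf A\in\mathcal A$ for which the receiver is in outage when the mixing matrix is $\mathbf A$ and the data are $\mathbf A\boldsymbol\Xi$. Take a closed ball $\mathcal A_0$ in the interior of $\mathcal A$. Choose $c_{\mathcal A}$ so that $\mathcal A_0\mathbf G^{-1}\subset\mathcal A$ whenever $\|\mathbf G-\mathbf I\|\le c_{\mathcal A}$.

By B3), for each $\mathbf A\in\mathcal A_0$ at least one of the pairs $(\mathbf A\mathbf G_{\alpha,l}^{-1},\mathbf G_{\alpha,l}\boldsymbol\Xi)$ is in outage. Right invariance gives (13) with the constant $\mu(\mathcal A_0)$. By Fubini's theorem, the $\mu$-average of the outage probability over $\mathcal A$ is at least $c\sigma^{-KN}\int_{\mathcal T}o$. This is at least $cV$ by (14). □

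The first construction locks two phases to within $\delta$. It also uses the other sources to cancel the remaining modulus error to relative precision $\zeta$. This cancellation is what lowers the order for $N<4K-5$.

*Lemma 3.7:* Let outage mean missing source 1, and fix $M$. There is $c_0>0$ with the following property. If

$$r\le1/4,\qquad0<\delta,\zeta\le c_0,\qquad r\delta\le\zeta,\qquad\sigma=r\delta^2\zeta,\tag{15}$$

then B1)–B3) can be satisfied with $\|\mathbf G_{\alpha,l}-\mathbf I\|\le Cr$ and $V\ge c\,\delta^{N-1}\zeta^m$.

*Proof:* *The cells.* For $\boldsymbol\omega=(\omega_1,\omega_3,\dots,\omega_K)\in\mathbb R\times\mathbb C^{K-2}$ and $\mathbf u=(u_3,\dots,u_K)\in\mathbb T^{K-2}$, put

$$W_{\boldsymbol\omega}(\mathbf u)=\omega_1+\sum_{j\ge3}\omega_ju_j,\qquad\Theta_{\boldsymbol\omega}(\mathbf u)=2\arcsin\Big(\frac\delta2\sqrt{\mathrm{Re}\,W_{\boldsymbol\omega}(\mathbf u)}\Big).$$

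We use $\Theta_{\boldsymbol\omega}$ only for $\boldsymbol\omega$ near $(1,0,\dots,0)$. By definition, $|e^{i\Theta}-1|^2=\delta^2\,\mathrm{Re}\,W$.

The $2K-2$ functions $1,\ \epsilon,\ \epsilon\,\mathrm{Re}\,u_j,\ \epsilon\,\mathrm{Im}\,u_j$ on $\{\pm1\}\times\mathbb T^{K-2}$ are linearly independent. Fix $N$ points $(\epsilon_n,\mathbf u_n^*)$ at which their evaluation matrix has full column rank. Let $c_1>0$ be a small constant depending on these points.

The index is $\alpha=(\phi,\boldsymbol\omega)$. Here $\phi$ runs over a maximal $\delta\zeta$-separated set of angles, and $\boldsymbol\omega$ runs over a maximal $\zeta$-separated subset of the ball of radius $c_1$ around $(1,0,\dots,0)$. There are at least $c(\delta\zeta)^{-1}\zeta^{-(2K-3)}$ indices.

For a column $\boldsymbol\xi_n$, let $\theta_n=\arg(e^{-i\phi}\xi_{2n}/\xi_{1n})$, and let $\mathbf u_n$ have entries $e^{i\arg(\xi_{jn}/\xi_{1n})}$ for $j\ge3$. Define $\Omega_\alpha$ by requiring, for all $j$ and $n$,

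$$\big||\xi_{jn}|-1\big|\le\sigma,\qquad\|\mathbf u_n-\mathbf u_n^*\|\le c_1,\qquad|\theta_n-\epsilon_n\Theta_{\boldsymbol\omega}(\mathbf u_n)|\le\delta\zeta .$$

In polar coordinates, $\mathrm{vol}(\Omega_\alpha)\ge c(\sigma^K\delta\zeta)^N$. Hence $V\ge c\,\delta^{N-1}\zeta^{N-2K+2}$.

*The matrices.* For $l=0,\dots,M$, let $t=t_l=(1+5r)^l-1=O(r)$. The matrix $\mathbf G=\mathbf G_{\alpha,l}$ keeps $\xi_2,\dots,\xi_K$ and replaces $\xi_1$ by

$$\xi_1'=(1+t)\xi_1-te^{-i\phi}\xi_2-\tfrac12t(1+t)\delta^2\Big(\omega_1\xi_1+\sum_{j\ge3}\omega_j\xi_j\Big).$$

Thus $\|\mathbf G-\mathbf I\|\le Cr$, and $\det\mathbf G=G_{11}=1+t+O(r\delta^2)\ge1/2$.

*Verification of B1).* For a column of a matrix in $\Omega_\alpha$,

$$\xi_1'e^{-i\arg\xi_1}=1-t(e^{i\theta}-1)-\tfrac12t(1+t)\delta^2W+O(\sigma).\tag{16}$$

Since $t(e^{i\theta}-1)=O(r\delta)$, it follows that

$$|\xi_1'|^2=1+t(1+t)\big(|e^{i\theta}-1|^2-\delta^2\,\mathrm{Re}\,W\big)+O(r^2\delta^3+\sigma).$$

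The bracket is $O(\delta^2\zeta)$. By (15), $|\xi_1'|^2=1+O(\sigma)$.

*Verification of B2).* By (16), $\arg(\xi_1'/\xi_1)=-t\theta+O(r\delta^2+\sigma)$. By (15), the coordinates of the transformed columns satisfy

$$\mathbf u_n'=\mathbf u_n+O(\zeta),\qquad\arg(\xi_{2n}/\xi_{1n}')=\phi+(1+t)\epsilon_n\Theta_{\boldsymbol\omega}(\mathbf u_n')+O(\delta\zeta)\pmod{2\pi}.$$

Suppose that one matrix arises, with the same $l$, from both $(\phi,\boldsymbol\omega)$ and $(\tilde\phi,\tilde{\boldsymbol\omega})$. We may take $\phi-\tilde\phi=O(\delta)$. Subtracting and using the mean value theorem gives

$$\frac{\phi-\tilde\phi}{(1+t)\delta}+\epsilon_nk_n\,\mathrm{Re}\,W_{\boldsymbol\omega-\tilde{\boldsymbol\omega}}(\mathbf u_n')=O(\zeta),\qquad k_n=\tfrac12+O(c_1+\delta^2).$$

For small $c_1$ and $c_0$, the matrix of this linear system is close to a fixed matrix of full column rank. Hence $|\phi-\tilde\phi|\le C\delta\zeta$ and $\|\boldsymbol\omega-\tilde{\boldsymbol\omega}\|\le C\zeta$. Only boundedly many indices are this close to a given one.

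*Verification of B3).* Suppose that $\mathbf v'^T=\mathbf v^T\mathbf G^{-1}$ captures source 1. Then $v_1\ne0$ and $|v_2'/v_1'|\le4r/3$. With $\chi=1+e^{i\phi}v_2/v_1$, direct computation gives

$$e^{i\phi}v_2'/v_1'=G_{11}\chi-(G_{11}-t).$$

For small $c_0$, this implies $(1+5r)^l|\chi|\in[1-\frac32r,\,1+\frac32r]$. The ratio of the endpoints is less than $1+5r$, and $\chi$ does not depend on $l$. Each $\mathbf v$ therefore succeeds for at most one of the $M+1$ values of $l$. □

The second construction places one additional, isolated, nearly CM signal in the span of the sources.

*Lemma 3.8:* Let $K\ge3$ and $M=K$, and let outage mean missing some source. For sufficiently small $r$ and $\sigma$, B1)–B3) can be satisfied with $\|\mathbf G_{\alpha,l}-\mathbf I\|\le c_{\mathcal A}$ and $V\ge c\,\sigma^{N-2K+1}$.

The proof is in Appendix III.

*Lower bounds in Theorems 3.1 and 3.2:* First choose $\zeta=c_0$ and $\delta=\sqrt{\tau/c_0}$. For small $\tau$, (15) holds, and Lemma 3.7 gives

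$$V\ge c\,\tau^{(N-1)/2}\qquad\text{for every }N\ge2K-1.\tag{17}$$

Next choose $\delta=c_0\min\{1,\sigma/r^2\}^{1/3}$ and $\zeta=\tau/\delta^2$. Then $r^2\delta^3\le\sigma$, which is equivalent to $r\delta\le\zeta$. Also $\zeta\le c_0^{-2}\tau^{1/3}$. So (15) holds for small $\tau$, and

$$V\ge c\,\tau^m\delta^{N-1-2m}=c\,\tau^m\delta^{4K-5-N}.$$

Lemma 3.6(b) now gives the lower bounds in (4) and (5). For small $r$, Lemma 3.6(a) gives the same bounds for $P_{\rm list}(M)$.

Finally, (17) gives $P_{\rm sep}\ge P_{\rm list}(K)\ge c\,\sigma^{(N-1)/2}$. Lemmas 3.8 and 3.6(a) give $P_{\rm sep}\ge c\,\sigma^{N-2K+1}$. Together these prove the lower bound in (3). □

## IV. Consequences for LS-CMA Receivers

### A. The Location of Local Minima

In [1], distance is measured from a local minimum $\mathbf w^o$ of the expected cost $J^\infty$. This does not change the result. Without noise,

$$J^\infty(\mathbf g)=(\|\mathbf g\|^2-1)^2+\sum_{j\ne k}|g_j|^2|g_k|^2,$$

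which is at least $cD_1(\mathbf g)^2$ when $D_1(\mathbf g)\le1/4$. Noise changes $\sqrt{J^\infty}$ by $O(\sigma)$ on this set. For small $\sigma$ there is therefore a local minimum $\mathbf w^o$ whose response has $D_1\le C\sigma$.

Let $L_{\max}=r^2$ with $r\le1/8$, and let $\tau$ be small. Up to phase, the region $\|\mathbf w^H\mathbf A-(\mathbf w^o)^H\mathbf A\|^2\le L_{\max}$ lies between $\{D_1\le r/2\}$ and $\{D_1\le2r\}$. Hence (4) and (5) also hold for the outage event of [1].

### B. The Required Number of Samples

At a fixed $N$, rule (1) calls for $\mathrm{SNR}\,L_{\max}$ of order $1/\varepsilon$. For $N\ge4K-4$, (4) shows that the true requirement as $\varepsilon\to0$ is

$$\mathrm{SNR}\;L_{\max}\asymp\varepsilon^{-4/(N-1)}.$$

For small $L_{\max}$, no blind receiver with a fixed number of outputs improves this law uniformly over $\mathcal A$.

Theorem 3.1 can also be read as a sample size rule. For $K\ge3$, the shortest block, among those with $N\ge 2K-1$, on which a receiver with $K$ outputs reaches the order $d>0$ has length

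$$N=\big\lceil\max\{4d+1,\ 2K-1+2d\}\big\rceil .$$

Each additional sample adds $1/2$ to the order up to $N=4K-3$, and $1/4$ after that.

## V. Conclusion

For square mixtures of uniform-phase CM sources in Gaussian noise, $(N-1)/4$ is the largest diversity order that a blind receiver can guarantee at a small fixed accuracy. The nearest local minimum of the LS-CMA cost attains it exactly when $N\ge4K-5$. For receivers with $K\ge3$ outputs, we determined the optimal order at every $N\ge2K-1$.

One range remains open. For $N<4K-5$, (5) determines $P_{\rm loc}$ up to logarithms only when $r=O(\sqrt\sigma)$. At fixed $r$, we know only that its order lies between $(N-2K+2)/2$ and $(2N-2K+1)/6$.

## Appendix I
## Proof of Lemma 3.3

Since $\lambda\le2K\rho$, the claim is trivial for $t\ge\rho/(2R)$. We may thus assume $t\le1/2$. Let $y=\mathbf g^T\mathbf s$.

*Case 1: $|\nu|\le4K(\eta+t)$.* We use Kluyver's Fourier description of planar random walks [15]. Let $F$ be the convolution of the uniform law on $\mathbb T$ with a centered Gaussian density of variance $t^2$ per real coordinate. Then $F(y)\ge c/t$ whenever $\big||y|-1\big|\le t$. With $\mathsf J_0$ the Bessel function, Fourier inversion gives

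$$P(|\psi|\le t)\le Ct\,EF(y)\le Ct\int_0^\infty|\mathsf J_0(x)|\prod_j\big|\mathsf J_0(|g_j|x)\big|\,e^{-t^2x^2/2}\,x\,dx.$$

We have $|\mathsf J_0(x)|\le\min\{1,x^{-1/2}\}$ and $a\ge1/(2K)$. If $\eta>0$, some $j\ge3$ has $|g_j|\ge\eta/K$. Therefore

$$P(|\psi|\le t)\le\frac{Ct}{\sqrt\rho}\int_0^\infty\frac{e^{-t^2x^2/2}}{\sqrt{x(1+\eta x)}}\,dx\le\frac{Ct\log(2+\eta/t)}{\sqrt{\rho(\eta+t)}}.$$

This suffices, because $\eta\le\lambda$ and $\lambda+t\le C(\eta+t)$.

*Case 2: $|\nu|>4K(\eta+t)$.* Condition on all sources except the second, and put $B=|y-g_2s_2|$, so that $|B-a|\le\eta$. A value $x$ of $|y|$ must satisfy $|B-x|\le\rho$. If $\rho<|a-1|$, this is impossible for $|x-1|\le t$.

Otherwise $|\nu|=\rho-|a-1|\le\min\{\rho,1\}$. Hence $B>0$ and $\eta+t\le1/8$. The conditional density of $|y|$ is

$$\frac{2x}{\pi\sqrt{\big[(B+x)^2-\rho^2\big]\big[\rho^2-(B-x)^2\big]}}.$$

For $|x-1|\le t$ we have $B+x-\rho\ge7/8$ and $\rho-|B-x|\ge|\nu|/2$. The density there is at most $C/\sqrt{\rho|\nu|}$. Since $\lambda+t\le2|\nu|$, the lemma follows. □

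## Appendix II
## Proof of Lemma 3.5

Let $y_n=\mathbf g^T\boldsymbol\xi_n$ and $p_n=(|y_n|^2-1)\bar y_n$. The stationarity condition is $\sum_np_n\boldsymbol\xi_n=0$. Fix $\mathbf g\ne0$, and change coordinates so that $(y_n)$ is the first row of $\boldsymbol\Xi$. The condition becomes

$$\sum_n(|y_n|^2-1)|y_n|^2=0,\qquad\sum_np_n\xi_{jn}=0\quad(j=2,\dots,K).$$

The solutions $\boldsymbol\Xi$ with $(p_n)\ne0$ have real codimension at least $1+2(K-1)$. Those with $(p_n)=0$ have every $|y_n|\in\{0,1\}$, and hence codimension at least $N\ge2K-1$.

For each $k$, the vectors with $g_k>0$ form a set of dimension $2K-1$. The semialgebraic set of stationary pairs $(\mathbf g,\boldsymbol\Xi)$ with $g_k>0$ thus has dimension at most $2KN$. For semialgebraic maps, dimensions of base and fiber add over each piece of a finite partition of the base, by Hardt's theorem [17, Sec. 9.3]. So the fiber over almost every $\boldsymbol\Xi$ is finite.

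For such $\boldsymbol\Xi$, the nonzero stationary points form finitely many disjoint circles. Milnor [18] proved that a real algebraic subset of $\mathbb R^p$ defined by polynomials of degree at most $q$ has at most $q(2q-1)^{p-1}$ components. Take $q=3$ and $p=2K$. □

## Appendix III
## Proof of Lemma 3.8

*A false source.* Fix a small $\rho>0$. Let $\mathbf g^*=\beta(1-2\rho,\rho,\rho,0,\dots,0)^T$, where $\beta>1$ is sufficiently close to 1. Put $y=\mathbf g^{*T}\mathbf s$, and for $j\ge2$ let $\theta_j=\arg(s_j/s_1)$ and $\theta_j'=\arg(s_j/y)$.

The function $|1-2\rho+\rho e^{i\theta_2}+\rho e^{i\theta_3}|$ has a unique, nondegenerate maximum at the origin, with value 1. The equation $|y|=1$ therefore defines a small, connected, regular analytic closed curve $\Gamma$ around the origin of the $(\theta_2,\theta_3)$ plane. The map $(\theta_2,\theta_3)\mapsto(\theta_2',\theta_3')$ is a local diffeomorphism at the origin, since its derivative there has eigenvalues $1$ and $1-2\rho$. It commutes with negation and with the exchange of the two angles.

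We claim that each of the two families

$$\{1,\cos\theta_j,\sin\theta_j:\ j\ge2\},\qquad\{1,\cos\theta_j',\sin\theta_j':\ j\ge2\}\tag{18}$$

is linearly independent on $\Gamma\times\mathbb T^{K-3}$. The same argument applies to both.

The angles with $j\ge4$ vary freely, so they do not occur in a linear relation. By the two symmetries, a relation splits into separate relations in the four spaces spanned by

$$\{\sin\theta_2+\sin\theta_3\},\quad\{\sin\theta_2-\sin\theta_3\},\quad\{\cos\theta_2-\cos\theta_3\},\quad\{1,\ \cos\theta_2+\cos\theta_3\}.$$

The first three functions are nonzero at any point of $\Gamma$ with $\theta_2\ne\pm\theta_3$. For the last space, expand $|y|^2=1$ in the unprimed angles, or $|s_1|^2=1$ in the primed ones. In either case, $\Gamma$ satisfies an equation

$$k_1(\cos\theta_2+\cos\theta_3)+k_2\cos(\theta_2-\theta_3)=\text{const},\qquad k_2\ne0.$$

Since $\cos(\theta_2-\theta_3)$ is not constant on $\Gamma$, neither is $\cos\theta_2+\cos\theta_3$. This proves the claim.

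The evaluation determinants of the two families are thus nonzero analytic functions on the connected manifold $(\Gamma\times\mathbb T^{K-3})^{2K-1}$. So there are $\mathbf s_1^*,\dots,\mathbf s_N^*\in\mathbb T^K$ with $|\mathbf g^{*T}\mathbf s_n^*|=1$ at which both evaluation matrices have rank $2K-1$.

*Cells and matrices.* Take small fixed neighborhoods $U_n\subset\mathbb C^K$ of the $\mathbf s_n^*$, and then a sufficiently small fixed ball around $\mathbf g^*$ in $\mathbb R\times\mathbb C^{K-1}$. The index $\mathbf g$ runs over a maximal $\sigma$-separated subset of this ball, so it takes at least $c\sigma^{-(2K-1)}$ values. Define $\Omega_{\mathbf g}$ by requiring, for all $j$ and $n$,

$$\boldsymbol\xi_n\in U_n,\qquad\big||\xi_{jn}|-1\big|\le\sigma,\qquad\big||\mathbf g^T\boldsymbol\xi_n|-1\big|\le\sigma.$$

Because $\Gamma$ is regular, the $K+1$ moduli constrained in each column have independent differentials. The implicit function theorem gives $\mathrm{vol}(\Omega_{\mathbf g})\ge c\sigma^{(K+1)N}$. Hence $V\ge c\sigma^{N-2K+1}$.

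Let $\mathbf G_{\mathbf g,0}=\mathbf I$, and let $\mathbf G_{\mathbf g,1}$ be the identity with its first row replaced by $\mathbf g^T$. If $\rho$, $\beta-1$ and the ball are small, then B1) and the required bound on $\|\mathbf G_{\mathbf g,1}-\mathbf I\|$ hold.

*Verification of B2).* Consider the map $\mathbf g\mapsto(|\mathbf g^T\boldsymbol\xi_n|^2)_n$. At $\mathbf g=\mathbf g^*$ and $\boldsymbol\xi_n=\mathbf s_n^*$, its derivative is the evaluation matrix of the primed family in (18), up to an invertible change of variables. This is seen by expanding in $y,s_2,\dots,s_K$. On sufficiently small neighborhoods, the map is therefore bi-Lipschitz onto its image. Two cells can meet only if their indices are within $C\sigma$, which gives B2) for $l=0$.

For $l=1$, let $\tilde{\mathbf g}^T$ be the first row of $\mathbf G_{\mathbf g,1}^{-1}$. The map $\mathbf g\mapsto\tilde{\mathbf g}$ is bi-Lipschitz on our ball, and the transformed columns satisfy $\big||\tilde{\mathbf g}^T\boldsymbol\xi_n'|-1\big|\le\sigma$. The same argument applies, now with the unprimed family.

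*Verification of B3).* If $K$ responses capture all the sources for $l=0$, then each is within $r$ of some $e^{i\phi}\mathbf e_j$. If they also succeed for $l=1$, then one of them is within $Cr$ of some $e^{i\phi}\mathbf g$. Two entries of $\mathbf g$ have modulus at least $\rho/2$, so this is impossible for small $r$. □
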